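# Stochastic bandits robust to fake accounts: a square-root law for corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic bandits with adversarial corruptions, $C$ corrupted rounds add regret of order $C$ on the uncorrupted rewards. The guarantees are therefore void once a constant fraction of the traffic is fraudulent. In click fraud and fake reviews, however, the learner also sees which account each round comes from. We determine the price of corruption when this is so. If fake account $u$ makes $C_u$ visits, the minimax regret on the honest visits, with $K$ arms and $T$ rounds, is

$$\widetilde\Theta\Big(\sqrt{KT}+\sum_{u\text{ fake}}\sqrt{C_u}\Big).$$

Our algorithm knows nothing about the corruption and needs no honest majority. The number of honest accounts and their visiting pattern are arbitrary, and the adversary inserts its visits adaptively. When fake visits make up any constant fraction of the traffic below one half, a second algorithm achieves polylogarithmic regret plus $\widetilde O(1/\Delta)$ per fake account, where $\Delta$ is the smallest gap. We show that no single algorithm has both guarantees.

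## 1 Introduction

Lykouris, Mirrokni and Paes Leme [LMP18] asked how to learn when most of the input is stochastic and the rest is designed to mislead. They measured an attack by its total size $C$, and observed that regret linear in $C$ is unavoidable on the uncorrupted rewards. Later algorithms attain this dependence [GKT19, ZS21]. Within that model, an attacker who supplies one percent of the traffic can force linear regret.

The model treats rounds as anonymous. Its two main applications provide more information.

**Click fraud.** Each impression comes with a cookie, a login or an address. A bot can produce further impressions almost for free, while further credible identities are costly. The attacker's scarce resource is accounts.

**Recommendation systems.** Each review has an author. Most authors appear once or twice and a few appear thousands of times. A platform can neither learn separately for each author nor afford to discard the active ones.

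We ask how much damage an account can do when the learner sees its name but does not know whether it is honest.

### 1.1 Our contribution

**Our model.** Honest accounts arrive in an arbitrary fixed order and produce stochastic rewards. An adaptive adversary inserts visits from fake accounts, and chooses their rewards after seeing the arm played. Fake account $u$ makes $C_u$ visits, and $C=\sum_u C_u$. Regret is measured on the honest visits.

**Our results.** The main result (Theorem 2) is an algorithm whose regret is, with high probability,

$$\widetilde O\Big(\sqrt{KT}+\sum_{u\text{ fake}}\sqrt{C_u}\Big).$$

If every fake account appears once, the second term is the familiar $C$. With $m$ fake accounts it is at most $\sqrt{mC}$. For example, $K$ fake accounts leave the rate $\widetilde O(\sqrt{KT})$ unchanged even if they generate 99% of the traffic. The guarantee has three further features.

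- **Agnostic.** The algorithm is given neither $m$ nor any bound on the $C_u$.
- **Open population.** The bound does not involve the number of honest accounts, which may be of order $T$.
- **Additive.** The corruption term is not multiplied by any power of $K$.

The bound is optimal up to logarithmic factors for every profile $(C_u)$ (Theorem 3).

On the way we obtain a gap-dependent result (Theorem 1). Suppose that fake visits form at most a fraction $\beta<1/2$ of every prefix of the traffic. Then regret

$$\widetilde O\Big(\sum_{a\ne a^\star}\frac1{\Delta(a)}+\sum_{u\text{ fake}}\min\Big\{\sqrt{C_u},\frac1\Delta\Big\}\Big)$$

is achievable. This is polylogarithmic in $T$ for a fixed number of fake accounts, although $C$ may be linear in $T$. Theorem 4 shows that polylogarithmic regret requires some restriction on the traffic.

**Our techniques.** We build on the multi-layer race and the global eliminations of [LMP18], with three changes.

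First, an account explores one random arm for a whole *block* of its visits. An honest block of length $n$ deviates from its mean by about $\sqrt n$. Clipping at that level therefore preserves honest data and limits a fake block to about $\sqrt n$ units of influence.

Second, a layer measures its progress on a clock that a frequent visitor advances only by the square root of its number of visits. A layer with budget above roughly $\sum_u\sqrt{C_u}$ cannot then be misled. The drawback is that it advances slowly when the honest traffic comes from few accounts.

Third, accounts learn by *word of mouth*: each tests the favorite arms of others against its own observations. Some personalization is necessary, since one honest and one fake account can be perfectly symmetric. Word of mouth is cheap when there are few accounts, which is exactly when the race is slow. When there are many accounts, the race is accurate and honest favorites cost little to test. The algorithm never has to decide which case it is in.

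### 1.2 Related work

Gupta, Koren and Talwar [GKT19] made the corruption term of [LMP18] additive, and Zimmert and Seldin [ZS21] removed its dependence on $K$. The square-root dependence on $C$ in [ZS21, Ito21] concerns regret on the *corrupted* rewards. On the uncorrupted rewards those bounds are linear in $C$. Wang et al. [W+23] study corrupted users in clustered linear bandits, also with a linear cost in $C$.

Learning with dishonest users has mostly been studied in a fixed population. Awerbuch et al. [APPT04] mix random exploration with copying a random peer in a noiseless search problem. Our word-of-mouth rule is a noisy, multi-scale version of theirs. Awerbuch and Kleinberg [AK08] treat synchronous adversarial bandits. Christiano [Chr16] obtains square-root regret for every honest subset of users with arbitrary losses and full feedback, and leaves bandit feedback open.

For $M$ synchronous stochastic agents with $n$ rounds each, of whom a known minority $m$ is malicious, the bound of Mitra et al. [MAPH22] gives total regret $\widetilde O(\sqrt{KT}+m\sqrt{Kn})$, where $T=Mn$. In that setting Theorem 2 gives $\widetilde O(\sqrt{KT}+m\sqrt n)$ for any unknown $m$. In Vial, Shakkottai and Srikant [VSS21], every honest agent pays a logarithmic term for every malicious one. Both papers also limit communication, which we do not. Kwon et al. [KECM22] assign users to arms and aggregate robustly to identify a good arm. They assume balanced arrivals and a known malicious fraction below $1/3$. Regret additive in users and arms is known for context-lumpable bandits [L+23, LZ26], where all users are stochastic and the bound grows with their total number.

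In robust statistics, the benefit of receiving data in batches was shown by Qiao and Valiant [QV18], and batches of unequal size were studied by Chen et al. [C+23]. Our estimator is Huber's [Hub64], with a threshold that depends on the block.

## 2 Model

**Bandits with fake accounts.** There are $K$ arms and $T$ rounds, with $2\le K\le T$. Arm $a$ has a distribution $\mathcal F(a)$ on $[0,1]$ with mean $\mu(a)$. Fix an optimal arm $a^\star$, and write $\mu^\star=\mu(a^\star)$ and $\Delta(a)=\mu^\star-\mu(a)$.

The *honest sequence* is an arbitrary list of $T$ account names, with repetitions allowed. It is fixed before the game and unknown to the learner. All other names are *fake*. In round $t$:

1. The adversary either releases the next entry of the honest sequence or inserts a visit from a fake account.
2. The learner sees the account's name and plays an arm $a^t$.
3. If the account is honest, the learner observes a fresh draw from $\mathcal F(a^t)$. Otherwise the adversary sees $a^t$ and chooses the observation in $[0,1]$.

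The adversary knows the distributions, the honest sequence and the entire past, including the learner's past coin tosses.

**Regret and corruption.** Let $C_u$ be the realized number of visits of fake account $u$. Define

$$\mathrm{Reg}=\sum_{t\text{ honest}}\Delta(a^t),\qquad W=\sum_{u\text{ fake}}\sqrt{C_u}.$$

When all names are distinct, this is an insertion version of the model of [LMP18]. Their adversary instead alters rewards that have already been drawn, and is charged for the size of the alteration.

**Conventions.** Let $D=\lceil\log_2T\rceil+1$ and $L=\lceil c_0\log(KT/\delta)\rceil$, where $\delta$ is the failure probability and $c_0$ is a large absolute constant. The notation $\widetilde O$ hides powers of $L$, which we do not optimize.

We use Hoeffding's inequality and the following standard bound. Let $X_1,X_2,\ldots\in[0,s]$ be adapted, with conditional means $\bar X_i$, and let $0<z\le1/2$. With probability at least $1-2e^{-L}$,

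$$\Big|\sum_{i\le k}(X_i-\bar X_i)\Big|\le z\sum_{i\le k}\bar X_i+\frac{sL}{z}\qquad\text{for all }k.\tag{1}$$

For $s=1$ this is Ville's inequality applied to the supermartingales $\exp(\pm z\sum(X_i-\bar X_i)-z^2\sum\bar X_i)$. We apply these inequalities $\mathrm{poly}(K,T)$ times. "With high probability" refers to the event, of probability at least $1-\delta$, that all applications hold.

## 3 The upper bound: Block Race with Word of Mouth

### 3.1 Blocks and clipped estimates

The race has a constant parameter $\zeta\le1/20$, on which hidden constants may depend. Layer $\ell\in[D]$ has a budget $R=2^\ell$, an active set $A_\ell$ (initially $[K]$) and a precision $\varepsilon=\varepsilon_\ell$ (initially $1$). It works in *stages*, with parameters

$$w=\Big\lceil\frac{L}{\zeta^2\varepsilon^2}\Big\rceil,\qquad V=\frac R\varepsilon,\qquad \pi=\frac{Lw}{\zeta^2V}=\Theta\Big(\frac{L^2}{\varepsilon R}\Big).$$

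**Blocks.** Within a stage, each account's visits to the layer are cut into consecutive blocks. A block $B$ that starts after $y$ such visits has length $|B|=\min\{w,1+\lfloor\zeta y\rfloor\}$. It is *full* if $|B|=w$ and *short* otherwise.

The *plain* race admits all blocks. The *thinned* race admits an account's short blocks and its full blocks number $1,4,9,16,\ldots$

**Estimates.** Let $Y_B$ be the sum of the observations in $B$, and put $h(B)=\varepsilon|B|+\sqrt{L|B|}$. Admitted blocks may receive an arm as a label. Define

$$S_a(\theta)=\sum_{B\text{ completed, labeled }a}\operatorname{clip}_{[-h(B),\,h(B)]}\big(Y_B-\theta|B|\big),\qquad \widehat\mu(a)=\max\{\theta\in[0,1]:S_a(\theta)\ge0\}.$$

The maximum exists because $S_a$ is continuous and nonincreasing, with $S_a(0)\ge0$.

> **Algorithm 1: Block Race.** Send each visit to a uniformly random layer. Layer $\ell$ proceeds as follows.
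>
> 1. Before each stage, if $|A_\ell|\le1$ or $\pi|A_\ell|>1$, *retire*: keep $A_\ell$ but run no more stages.
> 2. When an admitted block starts, draw its label. Each $a\in A_\ell$ has probability $\pi$, and otherwise there is no label.
> 3. A visit in a block whose label is still in $A_\ell$ is a *probe* and plays the label. Every other visit plays the *default*, an arm of the lowest nonempty active set.
> 4. End the stage once the completed admitted blocks have total length at least $V$. Discard unfinished blocks.
> 5. Remove from $A_1,\ldots,A_\ell$ every $a\in A_\ell$ with $\widehat\mu(a)<\max_{a'\in A_\ell}\widehat\mu(a')-2\varepsilon$. Set $\varepsilon\leftarrow\zeta\varepsilon$.

We always have $A_1\subseteq\cdots\subseteq A_D\neq\emptyset$. A stage that runs has $\pi\le1$, so $Lw\le\zeta^2V$. Its completed admitted blocks therefore have total length at most $(1+\zeta)V$. It also has $\varepsilon\ge1/R$, so each layer runs at most $D$ stages.

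**Lemma 1.** *Suppose an account makes $x\ge1$ visits to a stage.*

*(a) The blocks it starts have total length at most $(1+\zeta)x$, and those it completes have total length at least $x/(1+\zeta)$. The total length of the admitted blocks it starts is at most three times that of the admitted blocks it completes.*

*(b) Its short blocks satisfy $\sum\sqrt{|B|}=O(\sqrt{\min\{x,w\}})$.*

*(c) In the thinned race, its admitted blocks satisfy $\sum\sqrt{|B|}=O(\sqrt x)$. The completed ones have total length $\Omega(\min\{x,\sqrt{xw}\})$.*

The *influence* $I$ of the adversary in a stage is the sum of $h(B)$ over the admitted blocks started by fake accounts. The stage is *safe* if $I\le(\frac12-5\zeta)R$.

In Section 3.3 we sometimes *suppress* a probe, by playing another arm and reporting $0$ to the race. The next lemma allows this, provided that no honest probe of $a^\star$ is suppressed.

**Lemma 2.** *With high probability, every stage probes each arm $O(L^2/\varepsilon^2)$ times. Moreover, if a safe stage ends with $a^\star$ active, then $a^\star$ survives and every survivor has gap at most $4\varepsilon$.*

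*Proof sketch.* A block is fake or honest before its label is drawn, so each arm receives about a $\pi$ fraction of the influence. Honest blocks are not clipped at $\theta=\mu(a)\pm\varepsilon$, and they outweigh the fake ones there. Appendix A proves both lemmas. ∎

Consequently, as long as all finished stages of the layers $\ell\ge\ell^\star$ have been safe,

$$a^\star\in A_\ell\quad\text{and}\quad\max_{a\in A_\ell}\Delta(a)\le4\varepsilon_\ell/\zeta\qquad\text{for all }\ell\ge\ell^\star.\tag{2}$$

### 3.2 Stochastic bandits robust to a fake minority

Assume in this subsection that the optimal arm is unique. Put

$$\Delta=\min_{a\ne a^\star}\Delta(a),\qquad H=\sum_{a\ne a^\star}\frac1{\Delta(a)},\qquad W_\Delta=\sum_{u\text{ fake}}\min\Big\{\sqrt{C_u},\frac1\Delta\Big\}.$$

Fix a constant $\beta\in(0,1/2)$. Let $\tau\ge0$ be the smallest number such that, for every $t$, the first $t$ rounds contain at most $\beta t+\tau$ fake visits.

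**Theorem 1.** *With probability at least $1-\delta$, the plain race with $\zeta=(\frac12-\beta)/14$ satisfies*

$$\sum_{t=1}^T\Delta(a^t)=\widetilde O(H+W_\Delta+\tau).$$

The sum includes the fake rounds. Since $W_\Delta\le C$ and $\tau\le C$, the bound is always $\widetilde O(H+C)$.

*Proof sketch.* Up to lower-order terms, the fake share of a stage is about $\beta$, and a full block has influence close to $\varepsilon$ times its length. Short blocks add only $\widetilde O(W_\Delta)$. So a layer with budget $\widetilde O(H+W_\Delta+\tau)$ is safe and confines the layers below it. The layers above it probe rarely. Appendix B has the details. ∎

### 3.3 Stochastic bandits robust to arbitrary fake traffic

We now use the thinned race with $\zeta=1/20$, and let each account check the advice it receives.

**Sessions and cohorts.** For $n$ a power of two, visits number $n,\ldots,2n-1$ of an account form its *session* of size $n$. Rank the sessions of size $n$ by starting time. For $N$ a power of two, those of rank $N,\ldots,2N-1$ take the $N$ *seats* of *cohort* $(n,N)$ and keep them forever.

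There are at most $D^2$ cohorts. A cohort *opens* when its first session starts. By then $N$ accounts have made at least $n$ visits each, so $Nn\le T$. On opening, the cohort fixes:

- its *base arm* $b$, the current default of the race;
- its rate $\gamma$, the smallest integer power of two that is at least $\max\{n^{-1/2},\sqrt{K/T}\}$;
- the probability $p=\sqrt{K/T}/(2\gamma)\le1/2$.

**Self-protection.** A session keeps confidence bounds based only on its own plays. They start at $\mathrm{lo}(a)=0$ and $\mathrm{hi}(a)=1$. After the $k$-th play of $a$, with empirical mean $\bar r$, it sets

$$\mathrm{lo}(a)\leftarrow\max\{\mathrm{lo}(a),\bar r-\sqrt{L/k}\},\qquad \mathrm{hi}(a)\leftarrow\min\{\mathrm{hi}(a),\bar r+\sqrt{L/k}\}.$$

Let $\lambda=\max_a\mathrm{lo}(a)$. Arm $a$ is *refuted* if $\mathrm{hi}(a)<\lambda$. The session's *favorite* is $b$ while $b$ is unrefuted, and afterwards an arm maximizing $\mathrm{lo}$.

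> **Algorithm 2: Block Race with Word of Mouth.** Each visit has a *proposal*. Play it if it is unrefuted in the current session, and otherwise play the favorite. A session generates proposals in cycles of $D+2$ visits.
>
> 1. The first visit is passed to the thinned race. It proposes the label if it is a probe, and $b$ otherwise. A refuted probe is suppressed.
> 2. The second visit proposes $b$.
> 3. The remaining visits belong to *threads* $i=0,\ldots,D-1$. A thread with $2^i>1/\gamma$ proposes $b$. Every other thread groups the cycles into *slots* of $2^i/\gamma$ cycles. At the first visit of a slot it draws a *challenger*:
>    - with probability $p$, a uniformly random arm;
>    - with probability $1/2$, the current favorite of a uniformly random seat of the cohort ($b$ if the seat is empty);
>    - otherwise, $b$.
>
>    The thread proposes the challenger in the first $4^i$ cycles of the slot, and $b$ in the rest.

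Put $g(k)=3\sqrt{L/k}$, and note that $\sum_{k\le q}2g(k)\le12\sqrt{Lq}$. The first lemma bounds the cost of bad advice.

**Lemma 3.** *With high probability, the following hold in every honest session, where $f$ is the current favorite.*

*(a) Optimal arms are never refuted, and $\mu(f)\ge\mu(b)$. Thus a visit proposing $c$ has regret at most $\max\{\Delta(c),\Delta(b)\}$.*

*(b) Once $c$ has been proposed $k-1$ times, $\lambda\ge\mu(c)-g(k)$. Once $k-1$ cycles are complete, $\mu(f)\ge\lambda-g(k)$.*

*(c) When an arm is proposed for the $k$-th time in a given position of the cycle, the visit has regret at most $\min\{\mu^\star-\lambda,\Delta(b)\}+2g(k)$.*

The second lemma shows that good advice spreads, however many seats are fake.

**Lemma 4.** *With high probability, every cohort $(n,N)$ satisfies*

$$\sum_{\text{honest visits}}(\mu^\star-\lambda)=\widetilde O\big(N\sqrt n+\sqrt{KT}\big),$$

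*where $\lambda$ is the value in the visit's session just before the visit.*

We can now state the main result.

**Theorem 2.** *Algorithm 2, given only $K$, $T$ and $\delta$, satisfies with probability at least $1-\delta$*

$$\mathrm{Reg}=\widetilde O\Big(\sqrt{KT}+\sum_{u\text{ fake}}\sqrt{C_u}\Big).$$

*Proof sketch.* Thinning makes a layer with budget $R=\widetilde O(W+\sqrt{KT})$ safe. Let $\Gamma$ be the largest gap active in that layer when cohort $(n,N)$ opens. The visits that precede the cohort have advanced the layer far enough that $N\min\{n\Gamma,\sqrt n\}=\widetilde O(R)$. If the minimum is $\sqrt n$, Lemma 4 bounds the cohort's regret. Otherwise the base arm and all honest favorites are good enough, and each fake seat costs about $\sqrt n$. Appendix C proves the theorem and both lemmas. ∎

## 4 The lower bound

The first bound adapts the two-point argument for contaminated batches [QV18, KECM22].

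**Theorem 3.** *Fix $\beta\in(0,1/2)$. For every learner and all positive integers $M,n$ with $Mn\le T$, there is an instance with $\Delta=\Theta(1/\sqrt n)$, $\tau=0$, and at most $M$ fake accounts of $n$ visits each, on which*

$$\mathrm{Reg}=\Omega(M\sqrt n)=\Omega(M/\Delta)$$

*with probability at least $2/5$.*

Now take any budgets $(C_u)$ with sum at most $T$. Group them dyadically and apply Theorem 3 to the group that contributes most to $\sum_u\sqrt{C_u}$. An adversary within these budgets forces regret $\Omega(\sum_u\sqrt{C_u}/\log T)$. Together with the classical $\Omega(\sqrt{KT})$ bound [ACFS02], this shows that Theorem 2 is tight up to logarithmic factors for every profile.

The second bound explains why we give two algorithms.

**Theorem 4.** *Suppose a learner has expected regret at most $G>0$ on every instance with deterministic rewards $(\frac12,0,\ldots,0)$ and no fake visits. Let $N=\lceil4G/(K-1)\rceil\le T$. Then there is an instance with $\Delta=1/2$ and fewer than $N$ fake accounts on which $\mathrm{Reg}\ge\lfloor T/N\rfloor/2$ with probability at least $1/2$.*

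For $G=\widetilde O(K)$, this instance has $W=\widetilde O(\sqrt T)$ and $W_\Delta=\widetilde O(1)$, but the regret is $\widetilde\Omega(T)$. Hence the term $\tau$ cannot be dropped from Theorem 1, and the guarantees of Theorems 1 and 2 are incompatible. Both proofs are in Appendix D.

## 5 Extensions

**Unknown horizon and realized rewards.** Restarting Algorithm 2 with doubling horizons costs one more logarithmic factor. By Azuma's inequality, the realized regret on honest visits against the best arm in hindsight exceeds $\mathrm{Reg}$ by $O(\sqrt{TL})$ with high probability. Theorem 2 therefore covers both variants.

**Account takeovers.** In our model an account is honest or fake from its first visit. The additive bound depends on this.

**Theorem 5.** *Suppose the adversary may also take over honest accounts between rounds. Let a learner have expected regret at most $G>0$ on every uncorrupted instance with Bernoulli means $(\frac12,\frac13,\ldots,\frac13)$, and let $N=\lceil12G/(K-1)\rceil\le T$. An adversary controlling at most $N$ accounts can force expected regret $\Omega(T)$.*

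With takeovers, $m$ accounts can thus force regret $\Omega(\min\{T,mK\})$. For $m=K$ and $T=K^2$ this is linear in $T$, whereas Theorem 2 gives $\widetilde O(T^{3/4})$ without takeovers. The proof is in Appendix D.

**Open directions.** Our proofs use the assumption that the honest sequence does not react to the learner. We leave open the optimal rate when it does. We also leave open whether Theorem 1 extends, on honest visits, to every constant $\beta<1$.

## A Supplementary material on Section 3.1

**Proof of Lemma 1.** (a) Only the last block can be unfinished. Suppose it is, and that it starts after $y$ visits. Then $y\ge1$, its length is at most $1+\zeta y$, and $y+1\le x\le(1+\zeta)y$. This gives the first two claims.

Its length is also at most $\min\{w,2y\}$. The completed admitted blocks have total length at least $\min\{w,y\}$, because either all earlier blocks are admitted or the first full block is complete. This gives the third claim.

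(b) The first block has length $1$. For the later short blocks, the starting counts $y$ grow by a factor of at least $1+\zeta$ and stay below $\min\{x,w/\zeta\}$. Each has length at most $2y$, so the sum is bounded by a geometric series.

(c) The account starts $k\le2x/w$ full blocks, of which at most $\sqrt k$ are admitted. These contribute at most $\sqrt{kw}\le\sqrt{2x}$, and (b) covers the short blocks.

For the lower bound, the completed blocks have total length at least $x/2$. Either the short ones account for $x/4$, or at least $k'\ge\max\{1,x/(4w)\}$ full ones are complete. In the second case at least $\sqrt{k'}/2$ of them are admitted, with total length at least $\sqrt{xw}/4$. ∎

**Proof of Lemma 2.** Fix a stage and an arm $a$. By Lemma 1(a), the admitted blocks started in the stage have total length at most $6V$. Apply (1), with $z=\zeta$, to the variables $|B|\mathbf 1\{B\text{ has label }a\}$. The number of probes of $a$ is at most $12\pi V+wL/\zeta=O(L^2/\varepsilon^2)$.

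Now suppose that the stage is safe and ends with $a$ active. We use the identities $wL/\zeta=\zeta\pi V$ and $\varepsilon V=R$.

*Fake blocks.* We have $\sqrt{Lw}\le\zeta\varepsilon w$, so $h(B)\le2\varepsilon w$. A block's owner and length are determined before its label is drawn. By (1), the sum of $h(B)$ over fake blocks labeled $a$ is at most

$$(1+\zeta)\pi I+\frac{2\varepsilon wL}{\zeta}\le\Big[(1+\zeta)\big(\tfrac12-5\zeta\big)+2\zeta\Big]\pi R<\big(\tfrac12-2\zeta\big)\pi R.\tag{3}$$

This bounds the absolute value of their contribution to $S_a(\theta)$ for every $\theta$, whichever blocks the adversary completes.

*Honest blocks.* Condition on the history at the start of the stage and on the layers assigned to all remaining honest visits. Imagine that the stage never ends. The honest admitted blocks, and the order in which they finish, are then fixed. This also holds within Algorithm 2, where whether a visit is passed to the race depends only on its number within its account.

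Draw in advance a reward vector for each honest visit, and a label for each of these blocks from the stage's initial active set. Reveal them only when they are used, and ignore a label that is no longer active. This does not change the law of the process. For now, compute $Y_B$ as if no probe were suppressed.

The honest admitted blocks completed when the stage really ends form a prefix of the fixed order. We take a union bound over the at most $T$ prefixes. Fake admitted blocks have total length at most $I/\varepsilon\le V/2$, so the realized prefix has total length at least $V/2$. By (1), its blocks labeled $a$ have total length

$$U\ge(1-\zeta)\frac{\pi V}2-\zeta\pi V=\big(\tfrac12-\tfrac32\zeta\big)\pi V\ge w.$$

Given the labels, Hoeffding's inequality yields $\big|Y_B-\mu(a)|B|\big|\le\sqrt{L|B|}$ for each such block. So none is clipped at $\theta=\mu(a)\pm\varepsilon$. It also bounds the absolute value of their summed deviation by $\sqrt{LU}\le\zeta\varepsilon U$. Their contribution to $S_a(\mu(a)-\varepsilon)$ is therefore at least

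$$(1-\zeta)\varepsilon U\ge\big(\tfrac12-2\zeta\big)\pi R.$$

Symmetrically, their contribution to $S_a(\mu(a)+\varepsilon)$ is at most $-(\frac12-2\zeta)\pi R$.

*Conclusion.* Suppressing honest probes only lowers $S_a$, and does not affect $S_{a^\star}$. Together with (3), this gives $\widehat\mu(a)\le\mu(a)+\varepsilon$ for every active $a$, and $\widehat\mu(a^\star)\ge\mu^\star-\varepsilon$. Thus $a^\star$ survives. Every survivor $a$ satisfies

$$\mu(a)\ge\widehat\mu(a)-\varepsilon\ge\widehat\mu(a^\star)-3\varepsilon\ge\mu^\star-4\varepsilon.\qquad∎$$

## B Supplementary material on Section 3.2

**Proof of Theorem 1.** Let $\ell^\star$ be the lowest layer with budget $R^\star\ge c_1(L^2H+LW_\Delta+\tau)$, where $c_1$ is a large constant depending on $\beta$. If there is none, the claimed bound exceeds $T$. The layer $\ell^\star$ is random, but our concentration events hold for all layers at once.

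**Step 1: traffic in a stage.** Consider a stage of any layer that is running in round $t$. By Lemma 1(a), it has received at most $(1+\zeta)^2V$ visits. Including its earlier stages, the layer has received at most $(1+\zeta)^2V/(1-\zeta)\le(1+4\zeta)V$ visits. Since $L/\zeta\le\zeta V$, inequality (1) gives

$$t\le(1+7\zeta)DV.\tag{4}$$

By (1) again, the number of fake visits sent to the layer so far is

$$x\le(1+\zeta)\frac{\beta t+\tau}{D}+\frac L\zeta\le(\beta+6\zeta)V+\tau.$$

**Step 2: the layers $\ell\ge\ell^\star$ are safe.** We use induction over the times at which their stages end, so (2) holds during the stage under consideration. The stage began with a suboptimal arm active. Hence $\varepsilon\ge\zeta\Delta/4$ and $w=O(L/\Delta^2)$.

A full block has $h(B)\le(1+\zeta)\varepsilon|B|$. Lemma 1(a,b) then gives

$$I\le(1+\zeta)^2\varepsilon x+O\Big(\sum_{u\text{ fake}}\sqrt{L\min\{C_u,w\}}\Big)\le(\beta+8\zeta)R+2\tau+O(LW_\Delta).$$

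We have $\beta+8\zeta=\frac12-6\zeta$, and the last two terms total at most $\zeta R$ when $c_1$ is large. So the stage is safe.

**Step 3: retirement.** If $|A_{\ell^\star}|\ge2$, then (2) gives $|A_{\ell^\star}|/\varepsilon=O(H)$. Hence $\pi|A_{\ell^\star}|=O(L^2H/R^\star)\le1$. Layer $\ell^\star$ therefore retires only when $A_{\ell^\star}=\{a^\star\}$.

**Step 4: regret.** Defaults, and probes of layers up to $\ell^\star$, lie in $A_{\ell^\star}$. By (2) and (4), they cost $O(\varepsilon DV)=O(DR^\star)$ during each stage of $\ell^\star$, and nothing after it retires.

In a higher layer, arm $a$ is probed only in stages with $\varepsilon\ge\zeta\Delta(a)/4$. By Lemma 2 and a geometric sum, these probes cost $O(L^2/\Delta(a))$ per layer. The total is $O(D^2R^\star+DL^2H)$. ∎

## C Supplementary material on Section 3.3

**Proof of Lemma 3.** By Hoeffding's inequality, $\mathrm{lo}(a)\le\mu(a)\le\mathrm{hi}(a)$ at all times in all honest sessions. So $\lambda\le\mu^\star$, and no optimal arm is refuted. If $b$ is refuted, then $\mu(f)\ge\lambda>\mu(b)$. This proves (a).

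Refutation is permanent. An unrefuted arm $c$ that has been proposed $k-1$ times has therefore been played at least $k-1$ times. Its interval has width at most $g(k)$ and contains both $\lambda$ and $\mu(c)$, so

$$|\lambda-\mu(c)|\le g(k).\tag{5}$$

A refuted arm has $\mu(c)<\lambda$. This proves the first claim of (b). For the second, either $\mu(f)\ge\lambda$, or $f=b$ is unrefuted and (5) applies, since every cycle proposes $b$.

In (c), at least $k-1$ cycles are complete. The arm played has mean at least $\lambda-g(k)$, by (5) if the proposal is unrefuted and by (b) otherwise. Also $\lambda\ge\mu(b)-g(k)$ by (b). ∎

**Proof of Lemma 4.** Fix a cohort and a thread $i$ with $2^i\le1/\gamma$. Put $\eta=g(4^i)$ and $\theta_i=(2D+1)\eta$. All sessions and slots in this proof are honest and belong to this cohort and thread.

Call a visit *needy* if $\mu^\star-\lambda>\theta_i$, and a slot needy if its first visit is. Since $\lambda$ never decreases, every needy visit lies in a needy slot.

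Call a session *$r$-informed* if it has completed a slot and $\mu^\star-\lambda\le(2r+1)\eta$. This property is permanent. By Lemma 3(b):

- completing a slot with challenger $a^\star$ makes a session $0$-informed;
- the favorite of an $(r-1)$-informed session has gap at most $2r\eta$, so completing a slot with that challenger makes a session $r$-informed.

**Periods.** Divide the time from the cohort's opening into consecutive, possibly empty, periods $r=0,1,\ldots$ Period $r$ ends as soon as $2^r$ sessions are $r$-informed, or when the game ends. As there are at most $T$ sessions, only periods $r\le D$ occur.

A slot started in period $0$ is *successful* if its challenger is $a^\star$. This has conditional probability at least $q_0=p/K$. A slot started in period $r\ge1$ is successful if its challenger comes from an $(r-1)$-informed session. This has conditional probability at least $q_r=2^r/(4N)$.

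A successful needy slot that starts and finishes in period $r$ creates a new $r$-informed session. So there are at most $2^r$ such slots.

**Counting needy slots.** Fix $d\in[T]$. Consider the needy slots that start in period $r$ and would be completed within the first $d$ entries of the honest sequence. That sequence is fixed, so membership in this collection is determined before the challenger is drawn. By (1) with $z=1/2$, if the collection has $Z$ slots, then at least $q_rZ/2-2L$ are successful.

This holds for all $d$ simultaneously. Take $d$ to be the number of honest visits made by the end of period $r$. The number of needy slots that start and finish in the period is then at most

$$\frac{2^{r+1}+4L}{q_r}=O\big(L(N+K/p)\big).$$

At most $N$ further slots start in the period without finishing in it, one per session. A slot contains at most $(D+2)2^i/\gamma$ visits. Summing over periods, the number of needy visits is $\widetilde O(2^i(N+K/p)/\gamma)$.

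**Summing over threads.** We have $\theta_0\ge1$ and $\theta_i=\widetilde O(2^{-i})$. A visit with $\theta_i<\mu^\star-\lambda\le2\theta_i$ is needy for thread $i$. A visit that is needy for no thread has $\mu^\star-\lambda=\widetilde O(\gamma)$. The required sum is therefore

$$\widetilde O\Big(\gamma Nn+\frac N\gamma+\frac K{p\gamma}\Big).$$

Finally, $\gamma Nn\le2N\sqrt n+2\sqrt{KT}$, $N/\gamma\le N\sqrt n$ and $K/(p\gamma)=2\sqrt{KT}$. ∎

**Proof of Theorem 2.** Let $\ell^\star$ be the lowest layer with budget $R^\star\ge c_2\sqrt L\,W+\sqrt{KT}$, where $c_2$ is a large constant. If there is none, the claim is trivial.

**Step 1: the layers $\ell\ge\ell^\star$ are safe.** Since $\varepsilon\sqrt w=O(\sqrt L)$, every block has $h(B)=O(\sqrt{L|B|})$. Lemma 1(c) gives $I=O(\sqrt L\,W)$ in every stage, which proves safety. By Lemma 3(a), no honest probe of $a^\star$ is suppressed. So (2) holds throughout.

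By Lemma 2, the gaps of the labels probed in one stage of such a layer sum to

$$O\big(\varepsilon\min\{T,KL^2/\varepsilon^2\}\big)=O(L\sqrt{KT}).\tag{6}$$

**Step 2: progress before a cohort opens.** Fix a cohort $(n,N)$. When it opens, let $\varepsilon$ be the precision of layer $\ell^\star$, and let $\Gamma=O(\varepsilon)$ be the largest gap in $A_{\ell^\star}$. We claim that

$$N\min\{n\Gamma,\sqrt n\}=\widetilde O(R^\star).\tag{7}$$

Suppose first that the layer has retired. Then either $\Gamma=0$, or $\pi K>1$ and so $\varepsilon=O(KL^2/R^\star)=\widetilde O(\sqrt{K/T})$. In both cases $Nn\Gamma\le T\Gamma=\widetilde O(\sqrt{KT})$.

Suppose now that it is still running. Call a visit *young* if it is among the first $n$ visits of its account. Counting the current round, $N$ accounts have each passed at least $n/(D+2)$ young visits to the race. By (1), the number $J$ of young visits sent to layer $\ell^\star$ before this round satisfies

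$$J\ge\frac1{2D}\Big(\frac{Nn}{D+2}-1\Big)-2L.$$

Consider a past or current stage of the layer, with precision $\varepsilon'\ge\varepsilon$. By Lemma 1(c), an account with $y\le n$ young visits to that stage has completed admitted blocks of total length

$$\Omega\big(\min\{y,\sqrt y/\varepsilon'\}\big)=\Omega\big(y\min\{\varepsilon',n^{-1/2}\}/\varepsilon'\big).$$

These lengths sum to at most $2R^\star/\varepsilon'$. Adding over at most $D$ stages gives $J\min\{\varepsilon,n^{-1/2}\}=O(DR^\star)$. The two bounds on $J$ prove (7).

It remains to show that each cohort has regret $\widetilde O(R^\star)$. A thread that draws challengers has $2^i\le1/\gamma\le n\gamma$. Hence a session starts at most $2n\gamma/2^i$ slots of thread $i$. In each slot, the terms $2g(k)$ for the challenger's proposals sum to at most $12\sqrt L\,2^i$.

**Step 3: cohorts with $\sqrt n\le n\Gamma$.** Here (7) gives $N\sqrt n=\widetilde O(R^\star)$. By Lemma 3(c), a visit costs at most $\mu^\star-\lambda+2g(k)$. By Lemma 4, the terms $\mu^\star-\lambda$ sum to $\widetilde O(R^\star)$.

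Within one session, the terms $2g(k)$ come from three sources.

- Proposals of $b$ contribute at most $12(D+2)\sqrt{Ln}$.
- Challengers contribute $\widetilde O(n\gamma)$.
- The probes of a block $B$ contribute at most $12\sqrt{L|B|}$. The account has made fewer than $2n$ visits by the end of the session, and there are at most $D^2$ stages. By Lemma 1(c), probes contribute $\widetilde O(\sqrt n)$.

Over $N$ sessions, the total is $\widetilde O(Nn\gamma)=\widetilde O(N\sqrt n+\sqrt{KT})=\widetilde O(R^\star)$.

**Step 4: cohorts with $n\Gamma<\sqrt n$.** Here (7) gives $Nn\Gamma=\widetilde O(R^\star)$, so we may charge $\Gamma$ to every visit. The base arm and the probes of layers up to $\ell^\star$ have gap at most $\Gamma$. By Lemma 3(a), so do the favorites of honest sessions in the cohort, and the charge covers all these proposals.

A probe of a higher layer costs in addition at most the gap of its label. By (6), these costs total $\widetilde O(\sqrt{KT})$.

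The remaining proposals are challengers drawn uniformly from the arms or taken from a fake seat. By Lemma 3(c), each such slot of thread $i$ costs in addition at most $12\sqrt L\,2^i$.

Let $m'\le N$ be the final number of fake sessions in the cohort. They belong to distinct accounts with at least $n$ visits each, so $m'\sqrt n\le W$. A slot draws such a challenger with conditional probability at most $p+m'/N$. Applying (1) to each thread, the additional cost is

$$\widetilde O\Big(Nn\gamma\Big(p+\frac{m'}N\Big)+\frac1\gamma\Big).$$

Here $Nn\gamma p\le\sqrt{KT}$, $m'n\gamma\le2m'\sqrt n+2\sqrt{KT}$ and $1/\gamma\le\sqrt T$. So this cost is $\widetilde O(W+\sqrt{KT})$.

Summing over at most $D^2$ cohorts proves the theorem. ∎

## D Supplementary material on Sections 4 and 5

In each construction the listed accounts come first, one after another. Any remaining rounds belong to one further honest account and are ignored.

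**Proof of Theorem 3.** Put $\alpha=\beta/10$ and $\Delta=\alpha/(3\sqrt n)$. Arm 1 always pays $1/2$, arm 2 is Bernoulli with mean $1/2\pm\Delta$, and all other arms pay $0$.

Let $P_\pm$ be the law of $n$ draws of arm 2. By Pinsker's inequality, the total variation distance between them is at most $3\Delta\sqrt n=\alpha$. So $(1-\alpha)\max\{P_+,P_-\}$ has mass at most $1$. Hence there are distributions $Q_\pm$ with

$$(1-\alpha)P_++\alpha Q_+=(1-\alpha)P_-+\alpha Q_-.$$

Let $M$ accounts make $n$ visits each, and let each be fake independently with probability $\alpha$. A fake account draws its list of answers for arm 2 from $Q_\pm$ and answers truthfully on the other arms. The first $Mn$ rounds then look the same under both signs.

One of arms 1 and 2 is, with probability at least $1/2$, played in at most half of these rounds. Choose the sign that makes this arm optimal.

The running averages of the indicators of being fake form a reverse martingale. By the maximal inequality, they all stay at most $\beta$ with probability at least $1-\alpha/\beta=9/10$, and in that case $\tau=0$.

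With probability at least $2/5$ both events occur, and then $\mathrm{Reg}\ge(\frac12-\beta)Mn\Delta$. By averaging, the same probability bound holds for some fixed set of fake accounts with $\tau=0$. ∎

**Proof of Theorem 4.** Let $N$ honest accounts make $n=\lfloor T/N\rfloor$ visits each, with rewards $(\frac12,0,\ldots,0)$. The expected number of plays of arms other than 1 is at most $2G$. There are $N(K-1)\ge4G$ pairs $(u,a)$ of an account and such an arm. For one of them, $a$ is played for $u$ with probability at most $1/2$.

Now let arm $a$ pay $1$. Keep $u$ honest, and let the other $N-1$ accounts be fake and report the original rewards. The two runs coincide until $a$ is played for $u$. With probability at least $1/2$ this never happens, and $u$ suffers regret at least $n/2$. ∎

**Proof of Theorem 5.** Let $N$ accounts make $n=\lfloor T/N\rfloor$ visits each. In the uncorrupted instance, some arm $a\ne1$ is played at most $6G/(K-1)\le N/2$ times in expectation.

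Raise $\mu(a)$ to $2/3$, and make each account fake independently with probability $1/2$. A fake account reports $0$ the first time $a$ is played for it. An honest account is taken over immediately after its first play of $a$. In all other cases, the accounts under the adversary's control imitate the uncorrupted instance.

Each first play of $a$ returns a Bernoulli variable of mean $1/3$, so the learner's observations have the same law as before. Given these observations, an account for which $a$ is never played is honest with probability $1/2$. In expectation, at least $N/4$ accounts are therefore honest throughout and never receive $a$. Each suffers regret at least $n/6$, so the expected regret is at least $Nn/24=\Omega(T)$. Averaging fixes the initial set of fake accounts. ∎
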